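\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sign}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cl}{Corollary}
\newtheorem{lm}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{as}{Assumption}[section]

\begin{document}
\title{\Large\textbf{Regressor Distributions That Validate Surrogate Maximum Score Estimation under Independent Errors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A smooth concave surrogate for the maximum score criterion, such as the logit likelihood, gives a root-$n$ asymptotically normal estimator, but its limit can misclassify.
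We characterize the regressor distributions under which this never happens.
Suppose that the error is independent of the regressors and has an unknown continuous, strictly increasing distribution function, and that there are at least two regressors, with finite nonsingular variance.
When an intercept is fitted, the surrogate slope lies in the identified set for every coefficient and every error distribution if and only if the regressor distribution belongs, up to an affine map, to one of four families.
These are the spherical distributions and explicit distributions on a simplex, a cross-polytope, and a regular polygon.
No condition is placed on the support.
On every other finite support, a wrong ordering is produced by any estimand that is a differentiable function of the choice probabilities with nonzero derivative at the point of no signal.
Without an intercept, we give a necessary and sufficient balance condition, which the root systems of all finite reflection groups satisfy.
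Under an exponential moment, every solution splits into spherical pieces and pieces carried by finitely many lines, with $O(r^2)$ lines in dimension $r\ge3$.
\end{abstract}

\newpage
\section{Introduction}\label{sec:intro}

Maximum score estimation \citep{manski1975,manski1985} recovers the coefficients of a binary choice model without a parametric error distribution.
Its criterion is discontinuous, and the estimator has a cube-root rate and a non-normal limit \citep{kim1990}.
Normality can be restored at a nonparametric rate by kernel smoothing \citep{horowitz1992} or by a nonparametric first stage \citep{chen2025}.

Another remedy is to maximize a fixed concave surrogate of the score.
This leads to the Bayes classifier when the class of classifiers is unrestricted \citep{bartlett2006}, but it can fail within a restricted class \citep{diakonikolas2019,kitagawa2023}.
\citet{liu2026} ask which distributions of the regressors $X$ make the surrogate valid for linear classifiers.
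Their key requirement, Condition (T.1.2), is that the surrogate solution classify as the true coefficient does.
They verify it for elliptical $X$ in a single-index model.
They also suggest that many more distributions may qualify, discrete ones included, although they have no canonical discrete example.

The positive result for elliptical regressors has a long history.
\citet{ruud1983} and \citet{li1989} show that a misspecified likelihood identifies the slopes up to scale when $\E[X|X'b_0]$ is linear, and \citet{chang2026} prove a counterpart for support vector machines.
By \citet{eaton1986}, this linearity holds for every $b_0$ only if $X$ is elliptical.
These results essentially settle the question if one asks for a surrogate solution \emph{proportional} to $b_0$.
Correct classification is a weaker demand, and with discrete regressors it is the appropriate one, because $b_0$ is then only set identified \citep{bierens1988,manski1988,komarova2013}.
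To our knowledge, the distributions that meet this weaker demand have not been determined.

This paper determines them.
We take the error to be independent of $X$, assume finite second moments and $d\ge2$ regressors, and require validity for every coefficient and every continuous, strictly increasing error distribution function.
When an intercept is fitted, Theorem \ref{thm:main} gives a complete list: the elliptical distributions and three finitely supported families, built on the simplex, the cross-polytope, and the regular polygon.
The list is the same for all the smooth, strictly concave surrogates that we consider.
On the list, the surrogate slope always lies in the identified set.
Off the list, there is a model in which no choice of intercept turns that slope into the Bayes classifier.
Theorem \ref{thm:smooth} shows that the list of finite supports cannot be extended by reweighting, or by any other method whose estimand has a nonzero derivative at the point of no signal.

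Without an intercept, which is the case treated by \citet{liu2026}, there are more solutions.
Theorem \ref{thm:noint} shows that Condition (T.1.2) holds in all models if and only if $X$ satisfies a balance condition along each of its support points.
The theorem also allows the error distribution to depend on any specified function of $X$.
The root systems of finite reflection groups are balanced, and so supply the missing discrete examples.
Theorem \ref{thm:gap} shows that such examples are necessarily sparse: under an exponential moment, an indecomposable solution of dimension $r\ge3$ is elliptical or is carried by $O(r^2)$ lines.
We do not list all solutions of the latter kind.

Some ingredients have precedents elsewhere.
One of our examples is the paired comparison design, for which simple scores are known to rank correctly beyond the logit model \citep{rajkumar2014,shah2018}.
For finite symmetric supports, our balance equations have the form of the $\vee$-conditions of mathematical physics \citep{veselov1999,feigin2009}.
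Their stability under projection parallels \citet{feigin2007}, and the moment polynomials that we use are quasi-invariants in the sense of \citet{chalykh1990}.
One planar step reproves the known fact that a convex $m$-gon with $m$ chord directions is affinely regular \citep{jamison1986}.

\bigskip\noindent
{\bf Organization:}
Section \ref{sec:setup} describes the two models.
Section \ref{sec:main} gives the classification with an intercept, and Section \ref{sec:noint} treats the model without one.
Section \ref{sec:estimation} turns to inference and to other estimators, and Section \ref{sec:conclusion} discusses what remains open.
The appendix contains the proofs.

\section{Binary Choice and the Surrogate Criterion}\label{sec:setup}

Let $Y=\1\{X'b_0+\varepsilon\ge0\}$, where $X$ takes values in $\R^d$, $d\ge2$, and has support $S$.
Let $\mathcal H$ be the set of continuous, strictly increasing distribution functions on $\R$, which we call links.
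If $\varepsilon$ is independent of $X$ and $-\varepsilon$ has distribution function $h\in\mathcal H$, then
\[
\eta(x):=\Pr(Y=1|X=x)=h(x'b_0).
\]
The surrogate criterion is
\[
Q_\phi(a,b)=\E\big[Y\phi(a+X'b)+(1-Y)\phi(-a-X'b)\big].
\]
We study two models.

\medskip\noindent
{\bf Model I (intercept).}
Any $b_0\in\R^d$ and $h\in\mathcal H$ are allowed, so the true intercept is absorbed in $h$.
The criterion is maximized over $(a,b)\in\R^{1+d}$.
The identified set of slopes is
\[
B_I=\{b\in\R^d:\ \eta(X)=\tilde h(X'b)\text{ a.s. for some }\tilde h\in\mathcal H\}.
\]

\noindent
{\bf Model N (no intercept).}
The error has median zero, so $h(0)=1/2$.
The criterion is maximized over $b\in\R^d$ with $a=0$.
More generally, for a given measurable function $W$ of $X$, Model N$(W)$ allows $\eta(X)=h(X'b_0,W)$ for any measurable $h$ with $h(\cdot,w)\in\mathcal H$ and $h(0,w)=1/2$ for all $w$.
A constant $W$ gives Model N, and $W=X$ gives Manski's conditional median model.

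\medskip
The following two assumptions are maintained throughout.

\begin{as}[Surrogate]\label{as:phi}
The function $\phi$ is twice continuously differentiable, $\phi'>0$, $\phi''$ is negative and bounded, and $\phi'(t)\to0$ as $t\to\infty$.
\end{as}

\begin{as}[Moments]\label{as:moments}
$\E\|X\|^2<\infty$. The matrix $\operatorname{Var}(X)$ in Model I, or $\E[XX']$ in Model N$(W)$, is nonsingular.
\end{as}

Assumption \ref{as:phi} covers the logistic, pseudo-Huber, and probit scores used by \citet{liu2026}.
Under the two assumptions the criterion has a unique maximizer (Appendix \ref{app:prelim}), whose slope we denote by $b_\phi$.
Both problems are equivariant under invertible linear maps of $X$, and Model I is also equivariant under translations.
We therefore standardize:
\begin{equation}\label{eq:standard}
\E[XX']=I\quad\text{in both models},\qquad \E[X]=0\quad\text{in Model I}.
\end{equation}
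Lengths and angles refer to these coordinates.
A distribution is \emph{spherical} if it is invariant under all orthogonal maps, and \emph{elliptical} if it is an affine image of a spherical one.
No density is required.

\section{Main Results}\label{sec:main}

\subsection{Balance and the Sign of a Contrast}

For $u\ne0$, let $P_u$ be the orthogonal projection onto $u^\perp$.

\begin{df}
$X$ is \emph{balanced along $u$} if $\E[u'X\,|\,P_uX]=0$ a.s.\ on $\{P_uX\neq0\}$.
It is \emph{balanced along $u$ given $W$} if $\E[u'X\,|\,P_uX,W]=0$ a.s.\ on that event.
\end{df}

In words, the mass on each line parallel to $u$ has its center of gravity on the hyperplane $u^\perp$.
The line through the origin is exempt, although it is automatically balanced too when $\E[X]=0$.
Invariance under the reflection in $u^\perp$ implies balance, but is not necessary for it.
In the next two lemmas, balance is understood to be given $W$ in Model N$(W)$, and $W$ is constant in Model I.

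\begin{lm}[Balance Preserves Signs]\label{lm:sign}
In either model, if $X$ is balanced along $u$, then $\sgn(u'b_\phi)=\sgn(u'b_0)$ for every $b_0$ and every link.
\end{lm}

The proof, in Appendix \ref{app:sign}, maximizes the criterion subject to $u'b=0$ and shows that the Lagrange multiplier has the sign of $u'b_0$.
The converse comes from links that are nearly flat.

\begin{lm}[Weak Signals]\label{lm:weak}
For a bounded, continuous, nondecreasing $g$ and an event $A$ determined by $W$, let $v(b_0,g,A)=\E[X\1_A\,g(X'b_0)]$.
\begin{enumerate}[(i)]
\item Suppose $g(t_0)=0$, where $t_0$ is arbitrary in Model I and $t_0=0$ in Model N$(W)$.
Then $v(b_0,g,A)$ is a limit of positive multiples of slopes $b_\phi$ generated by $b_0$ and by links that equal $1/2$ at $t_0$.
\item If $(u'b_0)\,u'v(b_0,g,A)\ge0$ for all $b_0$, all $A$, and all such $g$ with $g(0)=0$, then $X$ is balanced along $u$.
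\end{enumerate}
\end{lm}

See Appendix \ref{app:weak} for the proof.
The two lemmas remove $\phi$ from the problem and leave a question about the distribution of $X$ alone.

\subsection{Distributions Balanced along All Their Chords}

A \emph{chord} of $S$ is a difference $x-y$ of two distinct points of $S$.
In Model I the slope has to order every pair of support points correctly, so $X$ has to be balanced along every chord.
A larger support gives more freedom to balance each line, but it also creates more chords.
The next lemma shows that only two extremes survive.

\begin{lm}[Dichotomy]\label{lm:dichotomy}
Suppose that $\E[X]=0$, $\E[XX']=I$, and $X$ is balanced along every chord of $S$.
Then $X$ is spherical or $S$ is finite.
\end{lm}

The proof, in Appendix \ref{app:dichotomy}, is an induction on $d$, based on the fact that projection along a chord preserves the hypothesis.

For finite $S$, balance says that the vectors $t_x=\Pr(X=x)\,x$ satisfy
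\begin{gather}
\sum_{x\in S\cap\ell}u't_x=0\quad\text{for every chord $u$ and every line $\ell$ parallel to $u$},\label{eq:t1}\\
\sum_{x\in S}t_x=0,\qquad \sum_{x\in S}t_xx'=I.\label{eq:t2}
\end{gather}
We solve these equations for arbitrary vectors $t_x$, since Section \ref{sec:smooth} needs that generality.

\begin{lm}[Finite Supports]\label{lm:finite}
Let $S\subset\R^d$ be finite, $d\ge2$, and suppose that some vectors $(t_x)_{x\in S}$ satisfy \eqref{eq:t1}--\eqref{eq:t2}.
Then an invertible affine map takes $S$ to one of the following sets:
\begin{enumerate}[(a)]
\item the $d+1$ vertices of a simplex;
\item the cross-polytope $\{\pm e_1,\dots,\pm e_d\}$, with or without its center;
\item for $d=2$, the vertices of a regular $m$-gon, possibly with its center if $m$ is even.
\end{enumerate}
\end{lm}

The proof is in Appendix \ref{app:finite}.
In the plane, \eqref{eq:t1} permits no more chord directions than there are vertices of the convex hull.
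In higher dimensions, projection shows that parallel chords on different lines have equal length, and this leaves only (a) and (b).

\subsection{The Classification}

The four lemmas combine to give our main theorem.

\begin{thm}\label{thm:main}
Consider Model I with $d\ge2$ under Assumptions \ref{as:phi} and \ref{as:moments}.
Suppose that an invertible affine map takes the distribution of $X$ to one of the following.
\begin{enumerate}[(1)]
\item A spherical distribution.
\item Any distribution on the $d+1$ vertices of a simplex.
\item A distribution on $\{0,\pm e_1,\dots,\pm e_d\}$ that gives $e_j$ and $-e_j$ equal probability for each $j$.
\item For $d=2$, the uniform distribution on the vertices of a regular $m$-gon, $m\ge5$, possibly mixed with an atom at the center if $m$ is even.
\end{enumerate}
Then, for every $b_0\in\R^d$ and $h\in\mathcal H$, we have $b_\phi\in B_I$, and there is an $a\in\R$ such that $\1\{a+X'b_\phi\ge0\}=\1\{\eta(X)\ge1/2\}$ a.s.

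For every other distribution of $X$, there are $b_0\in\R^d$, $h\in\mathcal H$, and $x,y\in S$ such that
\begin{equation}\label{eq:reverse}
\eta(x)>1/2>\eta(y)\qquad\text{and}\qquad x'b_\phi<y'b_\phi .
\end{equation}
In that case $b_\phi\notin B_I$, and no intercept turns $b_\phi$ into the Bayes classifier.
\end{thm}

The proof is in Appendix \ref{app:main}.
Family (2) is the saturated model.
Family (3) is the experiment that moves one factor at a time, symmetrically up or down, and family (4) is the equiradial two-factor experiment.

The negative half of the theorem covers most familiar designs.
A dummy variable together with a continuous regressor never qualifies.
Two dummies with four occupied cells qualify exactly when both have mean $1/2$.
Three dummies with eight occupied cells never qualify, whatever the cell probabilities.

For an illustration, let $X$ be uniform on $\{-1,1\}^3$ and $b_0=(3,1,1)'$.
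Let $g$ vanish on $(-\infty,3]$, with $g(5)=1$.
Then $\E[Xg(X'b_0)]=(1,1,1)'/8$, so by Lemma \ref{lm:weak} there are links with $h(0)=1/2$ for which $b_\phi$ is nearly proportional to $(1,1,1)'$.
For these links, \eqref{eq:reverse} holds with $x=(1,-1,-1)'$ and $y=-x$.

\section{Conditions and Examples without an Intercept}\label{sec:noint}

\subsection{A Necessary and Sufficient Condition}

Call the distribution of $X$ \emph{valid} in Model N$(W)$ if
\begin{equation}\label{eq:valid}
\1\{X'b_\phi\ge0\}=\1\{X'b_0\ge0\}\quad\text{a.s.}
\end{equation}
for every $b_0$ and every link of that model.
Equation \eqref{eq:valid} is Condition (T.1.2) of \citet{liu2026}.
Their Condition (T.1.1) asks that any two linearly independent coefficients classify differently with positive probability.

\begin{thm}\label{thm:noint}
Under Assumptions \ref{as:phi} and \ref{as:moments} and the standardization \eqref{eq:standard}, the distribution of $X$ is valid in Model N$(W)$ if and only if $X$ is balanced given $W$ along every nonzero $x\in S$.
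In that case $\sgn(x'b_\phi)=\sgn(x'b_0)$ for all $x\in S$.
\end{thm}

\begin{cl}\label{cl:cases}
Under the assumptions of Theorem \ref{thm:noint}, the following hold.
\begin{enumerate}[(i)]
\item The distribution is valid in Model N and satisfies (T.1.1) if and only if it is spherical.
\item It is valid in the conditional median model, $W=X$, if and only if it is carried by $d$ lines through the origin.
\item If one of the original regressors is constant, it is valid in Model N if and only if $S$ has exactly $d$ points.
\item It is valid for $W=\|X\|$ if and only if, for every nonzero $x\in S$, its restriction to the complement of the line $\R x$ is invariant under the reflection in $x^\perp$.
\end{enumerate}
\end{cl}

Both results are proved in Appendix \ref{app:noint}.
Part (i) is the converse that one expects from \citet{eaton1986}.
It shows that the two conditions of \citet{liu2026}, if required for all coefficients and links, admit only centered elliptical distributions.
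New examples appear only when (T.1.1) is dropped.

Parts (ii) and (iii) delimit two informal remarks in that paper.
Ellipticity does not suffice under the median restriction alone, so the single-index assumption is a substantive one.
Also, a fitted intercept cannot be relied upon unless the model is saturated.
This is why Theorem \ref{thm:main} lets the intercept be chosen afresh.

\subsection{Discrete Examples}

The following distributions are valid in Model N.

\medskip\noindent
{\bf Root systems.}
A root system is a finite set of nonzero vectors that is mapped to itself by the reflection in $x^\perp$ for each of its members $x$.
Any distribution with finite second moments that is carried by the lines of a root system, and is invariant under its reflections, is balanced along those lines.
This covers the types $A_r$, $B_r$, $D_r$, $E_6$, $E_7$, $E_8$, $F_4$, $H_3$, $H_4$, and the dihedral types.
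By Corollary \ref{cl:cases}(iv), these distributions remain valid when the error distribution depends on $\|X\|$, and any finite set of lines with that property is a root system.

For example, let $X$ be the difference between the attributes of two alternatives.
The uniform distribution on $\{\pm e_i\pm e_j:i<j\}$, which varies two attributes at a time, is valid.
The uniform distribution on $\{-1,1\}^d$, which varies all of them, is not valid for $d\ge3$.
Indeed, $(-1,1,\dots,1)'$ is alone on its line parallel to $(1,\dots,1)'$ and is not orthogonal to that vector.

\medskip\noindent
{\bf Random pairs.}
Let $X=Z_1-Z_2$, where $Z_1$ and $Z_2$ are independent draws from a distribution listed in Theorem \ref{thm:main}.
Conditioning on $(P_uZ_1,P_uZ_2)$ shows that $X$ is balanced along its support points.
The simplex gives paired comparisons among $d+1$ items that are drawn with arbitrary unequal probabilities.

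\medskip\noindent
{\bf Projections.}
If $X$ is valid and $u\in S$ is nonzero, then $P_uX$ is valid in $u^\perp$, by property (B2) in Appendix \ref{app:prelim}.

\subsection{Structure of the Valid Distributions}

Each example above is elliptical or uses few directions.
For light-tailed distributions, nothing lies in between.

\begin{thm}\label{thm:gap}
Under the assumptions of Theorem \ref{thm:noint}, suppose that the distribution of $X$ is valid in Model N and that $\E e^{c\|X\|}<\infty$ for some $c>0$.
Then $\R^d$ is an orthogonal sum of subspaces $V_1,\dots,V_J$ such that $X\in\bigcup_jV_j$ a.s., and the distribution of $X$ given $X\in V_j\setminus\{0\}$ is either spherical in $V_j$ or carried by finitely many lines through the origin.
In the second case, if $r=\dim V_j\ge3$, the number of lines is at most $Cr^2$ for an absolute constant $C$, and it is at most $140$ if $r=3$.
\end{thm}

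The order $r^2$ cannot be improved, since $B_r$ has $r^2$ lines.
The dihedral systems show that there is no bound for $r=2$.
The proof, in Appendix \ref{app:gap}, rests on a conflict in dimension three.
A distribution on $m$ lines has a non-spherical moment of degree $O(\sqrt m)$, while balance forces that moment polynomial to have more critical points than such a degree allows.

\section{Estimation and Standard Inference}\label{sec:estimation}

\subsection{Inference under a Valid Distribution}

Let $\widehat b$ be the slope that maximizes the sample analogue of $Q_\phi$ in an i.i.d.\ sample, and suppose that $\E\|X\|^4<\infty$.
The usual theory of concave M-estimators \citep{newey1994,liu2026} gives $\sqrt n(\widehat b-b_\phi)\to_dN(0,V)$, with $V$ positive definite and consistently estimated by the sandwich formula $\widehat V$.
Lemma \ref{lm:sign} immediately turns this into inference about $b_0$.

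\begin{cl}\label{cl:test}
In this setting, let $u$ be a chord of a distribution listed in Theorem \ref{thm:main} (Model I), or a nonzero support point of a valid distribution (Model N).
Then $\sqrt n\,u'\widehat b/(u'\widehat Vu)^{1/2}$ converges in distribution to $N(0,1)$ if $u'b_0=0$.
Otherwise it diverges in probability, with the sign of $u'b_0$.
\end{cl}

Ordinary robust $t$-tests are therefore asymptotically exact tests of ties and orderings, even for the discrete distributions under which the direction of $b_0$ is not point identified.

\subsection{Other Smooth Estimators}\label{sec:smooth}

With continuous regressors, a failure of ellipticity can be repaired by reweighting \citep{ruud1986}.
We now show that there is no such repair on a finite support.
Fix the distribution of $X$ on a finite set $S$.
The probability limit of an estimator is then a function $\beta(p)$ of the vector $p=(\eta(x))_{x\in S}$.
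Call $\beta:(0,1)^S\to\R^d$ \emph{smooth} if it is differentiable at $p\equiv1/2$ with a nonzero derivative.
Weighted surrogates and linear instrumental variables estimators of the slope have this property.

\begin{thm}\label{thm:smooth}
Consider Model I with a finite support $S$ that affinely spans $\R^d$, $d\ge2$.
There is a smooth $\beta$ such that
\begin{equation}\label{eq:order}
(x-y)'b_0>0\ \Longrightarrow\ (x-y)'\beta(p)\ge0\qquad\text{for all }x,y\in S,\ b_0\in\R^d,\ h\in\mathcal H
\end{equation}
if and only if $S$ is an affine image of a set in Lemma \ref{lm:finite}.
For these supports, the surrogate slope computed with equal weight on each support point is smooth and always belongs to $B_I$.
\end{thm}

The proof is in Appendix \ref{app:smooth}.
On any other finite support, an estimand that always lies in the identified set must be nondifferentiable or degenerate at $p\equiv1/2$.
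The delta method then gives no nondegenerate normal limit at that point.

\section{Conclusions}\label{sec:conclusion}

For regressors with finite second moments, we have determined when a smooth concave surrogate can replace the maximum score criterion for all coefficients and all independent errors.
With an intercept, the answer is a list of four families.
Without one, it is a balance condition, whose discrete solutions include all root systems.
A distribution that fails these conditions may still work for particular coefficients or links.

Two questions remain in the model without an intercept.
We have bounded, but not enumerated, the solutions carried by finitely many lines.
We also do not know whether Theorem \ref{thm:gap} holds without the exponential moment.

\newpage
\appendix
\section*{Appendix}
\section{Mathematical Proofs}

\subsection{Preliminaries}\label{app:prelim}

Write $R=(1,X')'$ and $\theta=(a,b')'$ in Model I, and $R=X$ and $\theta=b$ in Model N$(W)$.
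Then $\E[RR']=I$.
For any measurable $\eta$ with values in $(0,1)$, let
\[
Q(\theta)=\E\big[\eta(X)\phi(R'\theta)+(1-\eta(X))\phi(-R'\theta)\big].
\]
Since $\phi''$ is bounded and negative, $Q$ is finite, twice continuously differentiable, and strictly concave.
With $\omega(t)=\phi'(t)+\phi'(-t)>0$,
\begin{equation}\label{eq:grad}
\nabla Q(\theta)=\E\big[R\{\eta(X)\omega(R'\theta)-\phi'(-R'\theta)\}\big].
\end{equation}
Because $\phi'(\infty)=0$ and $0<\eta<1$, monotone convergence shows that the derivative of $Q$ along each ray is eventually negative.
Hence $Q$ has a unique maximizer.
If $\eta_j\to\eta$ pointwise, the corresponding concave criteria converge pointwise, and therefore their maximizers converge.

We use three properties of balance.
Let $\psi(b)=\E[e^{ib'X}]$ and $\mu(b)=\E[X(e^{ib'X}-1)]$.

\medskip\noindent
{\bf (B1)} \emph{$X$ is balanced along $u$ if and only if $u'\mu(b)=0$ for all $b\perp u$.}
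Both statements say that the signed measure $\E[u'X\,\1\{P_uX\in\cdot\}]$ is concentrated at the origin, the second by saying that its Fourier transform is constant.
Since $\mu$ is continuous, the balanced unit vectors form a closed set.

\medskip\noindent
{\bf (B2)} \emph{If $X$ is balanced along linearly independent $u$ and $v$, then $P_uX$, as a vector in $u^\perp$, is balanced along $P_uv$.}
Indeed, if $b\in u^\perp$ is orthogonal to $P_uv$, then $b$ is orthogonal to $u$ and $v$.
So is $\mu(b)$, and hence $(P_uv)'P_u\mu(b)=0$.
By closedness, balance along all chords is preserved by projection along a balanced direction, and so is balance along all nonzero support points.

\medskip\noindent
{\bf (B3)} \emph{If $d\ge2$ and $X$ is balanced along every $u$, then $X$ is spherical.}
The gradient of $\psi(b)-ib'\E[X]$ is $i\mu(b)$, which is parallel to $b$.
This function is therefore radial.
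It follows that $\psi(b)-\psi(-b)=2ib'\E[X]$, and boundedness of $\psi$ gives $\E[X]=0$.

\subsection{Proof of Lemma \ref{lm:sign}}\label{app:sign}

Take $\|u\|=1$.
Let $\theta_*$ maximize $Q$ subject to $u'b=0$, and put $T=R'\theta_*$, which is a function of $P_uX$.
The slope component of $\nabla Q(\theta_*)$ equals $\lambda u$ for some $\lambda$, and in Model I the intercept component is zero.
Let $\bar\eta=h((P_uX)'b_0,W)$.
By \eqref{eq:grad},
\[
\lambda=\E\big[u'X\,(\eta(X)-\bar\eta)\,\omega(T)\big]+\E\big[u'X\,\{\bar\eta\,\omega(T)-\phi'(-T)\}\big].
\]
Both terms are finite, since $\phi'$ grows at most linearly.
The expression in braces is a function of $(P_uX,W)$.
In Model N$(W)$ it vanishes on $\{P_uX=0\}$, where $T=0$ and $\bar\eta=1/2$.
In Model I, $\E[u'X|P_uX]=0$ holds on that event as well.
In both cases, balance makes the second term zero.

Now $X'b_0=(P_uX)'b_0+(u'X)(u'b_0)$, the link is strictly increasing, and $\Pr(u'X\ne0)>0$.
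Hence $\sgn\lambda=\sgn(u'b_0)$.
If $\lambda=0$, then $\theta_*$ is the unconstrained maximizer and $u'b_\phi=0$.
If $\lambda\ne0$, concavity gives $0<\max Q-Q(\theta_*)\le\lambda\,u'b_\phi$. \qed

\subsection{Proof of Lemma \ref{lm:weak}}\label{app:weak}

(i) For small $\delta>0$, let $\eta_\delta=1/2+\delta\1_Ag(X'b_0)$, with criterion $Q_\delta$ and maximizer $\theta_\delta$.
The maximizer for $\eta\equiv1/2$ is zero, so $\theta_\delta\to0$ as $\delta\to0$.
The first-order condition reads
\[
0=2\delta\phi'(0)\,\E[R\1_Ag(X'b_0)]+\Big(\int_0^1\nabla^2Q_\delta(s\theta_\delta)\,ds\Big)\theta_\delta .
\]
By dominated convergence, the matrix in parentheses tends to $\phi''(0)I$.
Thus the slope component of $\theta_\delta/\delta$ tends to a positive multiple of $v(b_0,g,A)$.

It remains to approximate $\eta_\delta$ by proper links.
With $\Lambda$ the logistic distribution function, put
\[
h_j(t,W)=\Lambda\Big(\Lambda^{-1}\big(1/2+\delta\1_Ag(t)\big)+(t-t_0)/j\Big).
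\]
These are links of the model, they equal $1/2$ at $t_0$, and $h_j(X'b_0,W)\to\eta_\delta$ pointwise.
Their maximizers therefore converge to $\theta_\delta$.

(ii) Let $b\perp u$.
Taking $b_0=b\pm\epsilon u$ and letting $\epsilon\downarrow0$ gives $\E[u'X\1_Ag(X'b)]=0$.
This identity passes to differences of admissible functions $g$ and to their bounded pointwise limits.
In particular, it holds for $\sin t$ and $\cos t-1$.
As in (B1), the signed measure $\E[u'X\1_A\1\{P_uX\in\cdot\}]$ is then concentrated at the origin.
Since $A$ is arbitrary, $X$ is balanced along $u$ given $W$. \qed

\subsection{Proof of Lemma \ref{lm:dichotomy}}\label{app:dichotomy}

Let $D$ be the closure of the set of unit vectors parallel to chords.
It spans $\R^d$, and $X$ is balanced along each of its members by (B1).
Say that $D$ \emph{has a gap} if some $b$ satisfies $b'u\neq0$ for all $u\in D$.

\medskip\noindent
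{\bf Step 1: A gap confines $X$ to countably many lines.}
Given such a $b$, the map $x\mapsto b'x$ is injective on $S$.
The set $\{u/(b'u):u\in D\}$ is compact and spans $\R^d$.
Its convex hull therefore has $d$ linearly independent extreme points $v_1,\dots,v_d$, and they belong to the set.

Let $x,y\in S$ lie on a line parallel to $v_j$, and let $z\in S$ satisfy $b'x<b'z<b'y$.
Then $v_j=(y-x)/b'(y-x)$ is a proper convex combination of $(y-z)/b'(y-z)$ and $(z-x)/b'(z-x)$.
Since $v_j$ is extreme, $z$ lies on the same line.
The open intervals $(b'x,b'y)$ that arise from different lines parallel to $v_j$ are thus disjoint.
So only countably many such lines contain two points of $S$.
Let $L_j$ be their union.

On each other line parallel to $v_j$, the conditional distribution of $X$ is a point mass, and balance puts it on $v_j^\perp$.
Hence
\begin{equation}\label{eq:lines}
\Pr(X\in L_j\cup v_j^\perp)=1,\qquad j=1,\dots,d.
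\end{equation}
Since $\bigcap_jv_j^\perp=\{0\}$, the distribution is carried by countably many lines.

\medskip\noindent
{\bf Step 2: The case $d=2$.}
If there is no gap, then $D$ is the whole circle and (B3) applies.
Suppose that there is a gap.
Then every chord is, up to sign, a nonnegative combination of $v_1$ and $v_2$.
If $v_1\perp v_2$, it follows that $\{v_1'(x-y)\}\{v_2'(x-y)\}\ge0$ on $S\times S$.
The inequality is strict somewhere, because $S$ contains a triangle and so has three chord directions.
This gives $\operatorname{Cov}(v_1'X,v_2'X)>0$, contrary to $\E[XX']=I$.

So $v_1$ and $v_2$ are not orthogonal, and the two sets in \eqref{eq:lines} have a countable intersection.
Thus $X$ is purely atomic, and it has linearly independent atoms $x_1,x_2$.
For $u\in D$, balance on the line $x_i+\R u$ gives
\[
\Pr(X=x_i)\,|u'x_i|\le\E\big[\|X\|\,\1\{X\in x_i+\R u,\ X\ne x_i\}\big].
\]
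The events on the right are disjoint for nonparallel $u$.
Hence $\sum_{u\in D}(|u'x_1|+|u'x_2|)<\infty$.
The summands are bounded away from zero, so $D$ is finite.
Fix a triangle in $S$.
Every other point of $S$ is the intersection of two distinct lines through vertices of the triangle with directions in $D$.
So $S$ is finite.

\medskip\noindent
{\bf Step 3: Induction.}
Let $d\ge3$, and suppose that $S$ is infinite.
By (B2) and the induction hypothesis, for each $u\in D$ the projection $P_uX$ is spherical or finitely supported.
Finite projections along two nonparallel directions would make $S$ finite.
So $P_uX$ is spherical for all $u\in D$, except possibly for one pair $\pm u_0$.

A nondegenerate spherical distribution in dimension at least two is not carried by countably many lines.
By Step 1, $D$ has no gap.
Therefore every $b$ lies in $u^\perp$ for some $u\in D$, and if $b\notin u_0^\perp$, then $\psi$ is radial on this hyperplane.
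Any two hyperplanes share a line, since $d\geq3$, so the radial profile does not depend on $u$.
By continuity, $\psi$ is radial on $\R^d$. \qed

\subsection{Proof of Lemma \ref{lm:finite}}\label{app:finite}

The hypothesis is invariant under affine maps of $S$, with $t_x$ transformed by the inverse transpose.
Let $S_0=\{x\in S:t_x\ne0\}$.
If $b'x$ is constant on $S_0$, then \eqref{eq:t2} gives $b=\sum_xt_x\,x'b=0$.
So $S_0$ affinely spans $\R^d$.

\medskip\noindent
{\bf Step 1: Counting directions in the plane.}
Let $d=2$.
Let $K$ be the convex hull of $S_0$, with vertices $v_i$, $i\in\mathbb Z/m$, in cyclic order.
Let $N$ be the number of chord directions of $S$.
There are $2N$ supporting lines of $K$ with these directions.
Each contains an edge of $K$ or meets $K$ in a single vertex $v_i$.
In the second case \eqref{eq:t1} makes it orthogonal to $t_{v_i}\ne0$, so each vertex accounts for at most one such line.
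Hence $N\le m$.

Let $\delta(i,j)$ be the direction of $v_j-v_i$ for $j\ne i$, and let $\delta(i,i)$ be the direction of $v_{i+1}-v_{i-1}$.
The line through $v_i$ with direction $\delta(i,i)$ meets $K$ only at $v_i$.
By convexity, $\delta(i,i),\delta(i,i+1),\dots,\delta(i,i-1)$ are $m$ distinct directions in cyclic order.
So $N=m$.
Label the directions cyclically by $\mathbb Z/m$.
Then $\delta(i,j)=c_i+j$ for some $c_i$.
Since $\delta(i,j)=\delta(j,i)$, the labels can be chosen so that
\begin{equation}\label{eq:labels}
\delta(i,j)=i+j .
\end{equation}

\noindent
{\bf Step 2: The polygon is affinely regular.}
Put $f_i=v_{i+1}-v_i$.
By \eqref{eq:labels}, $v_{i+2}-v_{i-1}$ is a multiple of $f_i$, so $f_{i-1}+f_{i+1}=\tau_if_i$ for some $\tau_i$.
Also by \eqref{eq:labels}, $v_{i+3}-v_{i-1}=\tau_if_i+\tau_{i+1}f_{i+1}$ is a multiple of $v_{i+2}-v_i=f_i+f_{i+1}$.
Hence all $\tau_i$ are equal.
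The linear map that sends $(f_0,f_1)$ to $(f_1,f_2)$ then sends every $f_i$ to $f_{i+1}$.
So some affine map sends every $v_i$ to $v_{i+1}$.
It preserves orientation and has finite order, and is therefore a rotation in suitable coordinates.
In these coordinates $K$ is regular, and $\delta(i,i)$ is the tangent direction of the circumscribed circle at $v_i$.
We record that
\begin{equation}\label{eq:normal}
\text{$t_{v_i}$ is a nonzero normal, at $v_i$, to the circumscribed ellipse of $K$.}
\end{equation}

Suppose that $z\in S$ is not a vertex.
The line from $v_i$ to $z$ has one of the $m$ directions, so it passes through another vertex or is tangent to the circle.
Thus $z$ is not on the circle, and the involution of the circle defined by the lines through $z$ permutes the vertices.
If $z$ is outside the circle, the involution reverses cyclic order, so it has the form $i\mapsto c-i$.
By \eqref{eq:labels}, all lines from $z$ to the vertices are then parallel, which is impossible.
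If $z$ is inside, the involution preserves cyclic order and has no fixed point, so it is $i\mapsto i+m/2$.
Then $m$ is even and $z$ is the center.
This proves the lemma for $d=2$.

\medskip\noindent
{\bf Step 3: Projections.}
Let $d\ge3$, and assume the lemma in dimension $d-1$.
For a chord $u$ and $y\in P_uS$, put $\bar t_y=\sum_{x:P_ux=y}t_x$, which lies in $u^\perp$ by \eqref{eq:t1}.
These vectors satisfy \eqref{eq:t2} in $u^\perp$.
They satisfy \eqref{eq:t1} too, because the sum of $t_x$ over a plane parallel to two chords $u,v$ is orthogonal to both.
So $P_uS$ is on the list.
We will use the following property of the listed sets:

\smallskip
$(*)$ \emph{If a listed set has three collinear points, then it is a cross-polytope or an even polygon together with its center, and the three points are the center and two opposite vertices.}
\smallskip

Suppose that $x,y,z,w\in S$ are not collinear and that $y-x=\alpha(w-z)$ with $\alpha>0$.
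Project along $u=w-x$.
The images of $z,x,y$ are distinct and collinear, with consecutive gaps in the ratio $1:\alpha$.
By $(*)$, $\alpha=1$.
That is,
\begin{equation}\label{eq:equal}
\text{parallel chords on different lines have equal length.}
\end{equation}

\noindent
{\bf Step 4: No parallel chords on different lines.}
In this case let $z\in S_0$, and suppose that $t_z'x\ne t_z'y$ for some $x,y\in S\setminus\{z\}$.
By \eqref{eq:t1}, the line through $z$ parallel to $x-y$ contains a second point of $S$.
It must then be the line through $x$ and $y$.
For any further $w\in S$, the value $t_z'w$ differs from $t_z'x$ or from $t_z'y$, so the same argument puts $w$ on that line.
This is impossible, since $S$ is not collinear.

Hence $S\setminus\{z\}$ lies in a hyperplane, and $z$ belongs to every affine basis contained in $S$.
As $S_0$ has at least $d+1$ points, there is only one such basis.
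Every point of $S$ belongs to some affine basis, so $S$ is a simplex.

\medskip\noindent
{\bf Step 5: The remaining case.}
By \eqref{eq:equal}, $S$ now contains a parallelogram.
After a translation its vertices are $\pm u,\pm v$.
Let $V$ be the plane that they span.
The set $P_uS$ contains the collinear points $0,\pm P_uv$, so $(*)$ applies to it, with center $0$.
The same holds for $P_vS$.
It follows that each point of $S\cap V$ has coordinates in $\{-1,0,1\}$ in the basis $u,v$.
The four corners $\pm u\pm v$ are excluded by \eqref{eq:equal}.
So $S\cap V$ is the parallelogram, possibly with its center.

No chord parallel to $u$ has its endpoints outside $V$.
By \eqref{eq:equal}, such a chord would project to a chord of $P_vS$ that is parallel and equal to a diameter but lies on another line.
This cannot happen in an ellipsoid.
By \eqref{eq:t1}, $u't_z=0$ for all $z\in S\setminus V$, and likewise $v't_z=0$.

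If $d=3$ and $P_vS$ is an $m$-gon with its center, then $\bar t$ is orthogonal to $P_vu$ at each of the $m-2$ vertices other than $\pm P_vu$.
By \eqref{eq:normal} this can occur at two vertices at most, so $m=4$.
Thus, for every $d\ge3$, both $P_uS$ and $P_vS$ are cross-polytopes with center $0$.

In either projection, the $2(d-2)$ vertices outside $V$ are distinct modulo $V$.
Hence two points $z,w\in S\setminus V$ with $z-w\in V$ have the same image under both projections, and are equal.
Likewise $z+w\in V$ implies $w=-z$.
It follows that $S\setminus V$ consists of $d-2$ antipodal pairs.
Since $S$ spans $\R^d$, it is a cross-polytope, with or without its center. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\noindent
{\bf Step 1: The listed distributions are balanced along all chords.}
Standardize as in \eqref{eq:standard}.
In families (1) and (4), the reflection in $u^\perp$ preserves the distribution for every chord $u$.

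In family (2), let the vertex $x_i$ have probability $p_i$.
The square matrix with rows $\sqrt{p_i}\,(1,x_i')$ is orthogonal, so $x_i'x_j=-1$ for $i\ne j$ and $\|x_i\|^2=1/p_i-1$.
For $u=x_i-x_j$ this gives $p_iu'x_i+p_ju'x_j=0$, and $u'x_k=0$ at all other vertices.

In family (3), the standardized points are $\pm a_je_j$, each with probability $p_j=1/(2a_j^2)$.
Balance along the axes is clear.
For $u=a_ie_i\pm a_je_j$, the four support points not orthogonal to $u$ lie in pairs on two lines parallel to $u$.
On each line, the probability-weighted sum of $u'x$ is $\pm(p_ia_i^2-p_ja_j^2)=0$.

Lemma \ref{lm:sign} now applies.
In family (1) it applies to every $u$, so $b_\phi=cb_0$ with $c>0$.
In the other families, $x'b_\phi$ and $\eta(x)$ order the finite set $S$ in the same way, ties included, so some $\tilde h\in\mathcal H$ interpolates the points $(x'b_\phi,\eta(x))$.
In all cases $b_\phi\in B_I$, and $a=-\tilde h^{-1}(1/2)$ gives the Bayes classifier.

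\medskip\noindent
{\bf Step 2: No other distribution is balanced along all chords.}
Suppose that $X$ is balanced along all chords and is not spherical.
By Lemma \ref{lm:dichotomy}, $S$ is finite, and Lemma \ref{lm:finite} applies with $t_x=\Pr(X=x)x$.
It remains to find the probabilities.
For a simplex there is nothing to prove.

Suppose that the vertices form a cross-polytope $\{o\pm u_j\}$.
For $k\ne j$, each of $o\pm u_k$ is alone on its line parallel to $u_j$, and so is orthogonal to $u_j$.
Thus $o\perp u_j$ for all $j$, and $o=0$.
Then $\E[X]=0$ forces opposite vertices to have equal probabilities.

Suppose that the vertices form an $m$-gon with $m\ge5$.
By \eqref{eq:normal}, the function $\|x\|^2$ has at least five critical points on the circumscribed ellipse.
It is a trigonometric polynomial of degree at most two there, so it is constant.
Hence the polygon is regular and centered at the origin.
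Balance along each edge makes adjacent vertices equally likely.

\medskip\noindent
{\bf Step 3: Failure off the list.}
By Step 2, an unlisted distribution is unbalanced along some chord $u=x-y$.
By Lemma \ref{lm:weak}(ii), after exchanging $x$ and $y$ if necessary, there are $b_0$ and $g$ with $u'b_0>0$ and $u'\E[Xg(X'b_0)]<0$.
Choose $t_0$ strictly between $y'b_0$ and $x'b_0$.
Replacing $g$ by $g-g(t_0)$ does not change the expectation, because $\E[X]=0$.
Lemma \ref{lm:weak}(i) gives a link with $h(t_0)=1/2$ and $u'b_\phi<0$, which is \eqref{eq:reverse}.
These strict inequalities persist on neighborhoods of $x$ and $y$, which have positive probability.
The last assertion of the theorem follows. \qed

\subsection{Proofs of Theorem \ref{thm:noint} and Corollary \ref{cl:cases}}\label{app:noint}

Balance implies validity and the equality of signs by Lemma \ref{lm:sign}.
If balance fails along some nonzero $x\in S$, Lemma \ref{lm:weak} gives $b_0$ and a link with $(x'b_0)(x'b_\phi)<0$.
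This inequality holds on a neighborhood of $x$, so \eqref{eq:valid} fails.
This proves the theorem.
We turn to the corollary.

(i) Validity and (T.1.1) make every $b_\phi$ a nonnegative multiple of $b_0$.
By Lemma \ref{lm:weak}, $X$ is then balanced along every $u$, and (B3) applies.
Conversely, a nondegenerate spherical distribution is balanced along every $u$ and gives positive probability to every nonempty open cone.

(ii) For $W=X$, balance says that any two nonparallel support points are orthogonal.
So $S$ lies on $d$ lines.
Conversely, if $S$ lies on $d$ lines, then $\E[XX']=I$ makes them orthogonal.

(iii) The support lies in a hyperplane that misses the origin, and each line parallel to $x\in S$ meets this hyperplane once.
So $P_xX$ determines $X$, and the condition is that of part (ii).
Each of the $d$ lines contains one support point.

(iv) Given $P_xX$ and $\|X\|$, the variable $x'X$ is determined up to sign.
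Its conditional mean is zero exactly when its conditional distribution is symmetric. \qed

\subsection{Proof of Theorem \ref{thm:gap}}\label{app:gap}

Join two nonzero support points when they are not orthogonal, and let $V_1,\dots,V_J$ be the spans of the connected components of this graph.
They are mutually orthogonal.
For $u\in V_j$ we have $u'X=0$ when $X\notin V_j$, so each conditional distribution is balanced along its own nonzero support points.
We may therefore work in $\R^r$, $r\ge2$, with a spanning distribution whose graph is connected.
Call such a distribution \emph{indecomposable}.

Let $M_k(b)=\E[(X'b)^k]$.
By (B1) and the exponential moment, balance along $u$ is equivalent to
\begin{equation}\label{eq:quasi}
u'\nabla M_k(b)=0\qquad\text{for all }b\perp u\text{ and all }k\ge2.
\end{equation}

\noindent
{\bf Step 1: Infinitely many lines force a spherical distribution.}
The unit vectors that satisfy \eqref{eq:quasi} form a real algebraic set.
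If it is infinite, it contains a nonconstant analytic arc $u(t)$ \citep[Section 2.9]{bochnak1998}.
Let $L$ be the span of the arc, and let $l=\dim L\ge2$.
Write $b_L$ for the projection of $b$ onto $L$.

The functions $t\mapsto b'u(t)$ form an $l$-dimensional space of analytic functions, so their Wronskian is nonzero somewhere.
On a short interval, each nonzero member then has at most $l-1$ zeros, counted with multiplicity.
In particular, any $l$ distinct points of this part of the arc are linearly independent.
Choose $b$ with $b_L\neq0$ that produces $l-1$ distinct zeros inside the interval.
They are simple, so they persist for all nearby $b$, and the corresponding $u(t)$ span $L\cap b^\perp$.
By \eqref{eq:quasi}, $(\nabla M_k(b))_L$ is parallel to $b_L$ on an open set, and hence everywhere.
So every $M_k$, $k\ge2$, depends on $b_L$ only through $\|b_L\|^2$.

Enlarge $L$ to a maximal subspace with this property, and suppose that $L\neq\R^r$.
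By indecomposability, some support point has the form $\alpha e+\gamma f$ with unit vectors $e\in L$, $f\perp L$, and $\alpha\gamma\ne0$.
By rotational invariance, $\alpha e+\gamma f$ satisfies \eqref{eq:quasi} for every unit $e\in L$.
Write $M_k$ as a polynomial in $s=\|b_L\|^2$, $t=f'b$, and the remaining coordinates.
When $|\gamma t|<|\alpha|\sqrt s$, we can choose $e$ with $\alpha e'b+\gamma t=0$, and \eqref{eq:quasi} becomes
\[
\gamma\,(\partial_tM_k-2t\,\partial_sM_k)=0 .
\]
This polynomial identity holds on an open set, and hence everywhere.
So $M_k$ depends on $(s,t)$ only through $s+t^2$, which contradicts maximality.

Thus all $M_k$ with $k\ge2$ are radial.
For any orthogonal matrix $O$, the analytic function $t\mapsto\psi(tOb)-\psi(tb)$ is then linear.
It is also bounded, so it vanishes, and $X$ is spherical.

\medskip\noindent
{\bf Step 2: Two facts about finitely many lines.}
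From now on the distribution is carried by $m$ lines, each with positive probability away from the origin.

(F1) \emph{The plane spanned by two nonorthogonal support lines contains a third.}
Let $u$ and $v$ span the two lines, with positive probability on the open ray through $v$.
If there were no third line, then $u'X$ would have a constant nonzero sign on the event that $P_uX$ is a positive multiple of $P_uv$.
This contradicts balance along $u$.

(F2) \emph{Projection along a support line preserves balance and indecomposability.}
Balance follows from (B2).
Suppose that the projection along $u$ splits into two nonempty, mutually orthogonal families of lines.
Let the support points $v$ and $w$ project into different families.
A third support line in the span of $v$ and $w$ would project into neither family, so $v\perp w$ by (F1).
Since $P_uv\perp P_uw$ as well, $(u'v)(u'w)=0$.
This holds for all such pairs.
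So all support lines over one of the families are orthogonal to $u$ and to all lines over the other, contrary to indecomposability.

\medskip\noindent
{\bf Step 3: The case $r=3$.}
Suppose that a plane through the origin contains $q\ge2$ support lines.
By indecomposability, some support line outside the plane is not orthogonal to it.
That line is orthogonal to at most one of the $q$ lines, so (F1) gives $q-1$ further lines outside the plane.
Hence $q\le m/2$.

Let $u_1,\dots,u_m$ span the support lines, and let $n_j$ be the number of planes spanned by $u_j$ and another $u_i$.
Langer's inequality states that if $m$ points of the real projective plane have at most $2m/3$ on any line, then there are at least $m(m+3)/3$ incidences between the points and the lines that they span \citep{langer2003,dezeeuw2018}.
Thus
\begin{equation}\label{eq:langer}
\sum_jn_j\ge m(m+3)/3 .
\end{equation}

Next we use the dimension count for spherical designs \citep{delsarte1977}.
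If $M_{2t}$ is radial, then on forms of degree $2t$ the expectation is a positive multiple of the spherical average, because powers of linear forms span that space.
No nonzero form of degree $t$ can then vanish on all $m$ lines, as its square would have expectation zero.
So $m\ge(t+1)(t+2)/2$.
Consequently there is a least even $k\geq2$ for which $M_k$ is not radial, and
\begin{equation}\label{eq:design}
m\ge k(k+2)/8 .
\end{equation}

If the unit vector $b$ is orthogonal to $u_i$ and $u_j$, then \eqref{eq:quasi} makes $\nabla M_k(b)$ parallel to $b$.
So $M_k$ has at least $n_j$ antipodal pairs of critical points on the unit circle of $u_j^\perp$.
It is a trigonometric polynomial of degree at most $k$ there.
Hence $n_j\le k$, unless $M_k$ is constant on that circle.

Any two great circles meet, so all these exceptional circles share one constant $\kappa$.
The nonzero form $M_k(b)-\kappa\|b\|^k$ vanishes on each exceptional plane $u_j^\perp$, and by \eqref{eq:quasi} so does its normal derivative.
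It is thus divisible by $(u_j'b)^2$, and there are at most $k/2$ exceptional indices.
Since always $n_j<m$, we obtain $\sum_jn_j<3mk/2$.
With \eqref{eq:langer} this gives $m+3<9k/2$.
With \eqref{eq:design} it gives $k^2-34k+24<0$.
As $k$ is even, $k\le32$, and so $m\le140$.

\medskip\noindent
{\bf Step 4: General $r\ge3$.}
We claim that the matroid of the support lines has no minor $U_{2,141}$.
Such a minor means that, after some projections along support lines, a plane contains 141 lines.
If the dimension is still above three, project further along support lines outside that plane.
If it is two, omit the last projection.
By (F2), we obtain a balanced indecomposable distribution in dimension three with at least 141 lines.
This contradicts Step 3.

The growth rate theorem of \citet{geelen2009} states that the simple rank-$r$ members of a minor-closed class of matroids have $O(r^2)$ elements, unless the class contains all simple matroids of rank two or all matroids representable over some finite field.
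Apply it to the class of real-representable matroids with no $U_{2,141}$ minor.
The first exception is excluded by definition.
The second is excluded because, by the Sylvester--Gallai theorem, no finite projective plane is representable over $\R$.
Hence $m\le Cr^2$ with an absolute constant $C$. \qed

\subsection{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}

If $S$ is on the list of Lemma \ref{lm:finite}, then the uniform distribution on $S$ is on the list of Theorem \ref{thm:main}.
Its surrogate slope therefore belongs to $B_I$, which depends on the distribution of $X$ only through $S$.
This slope is differentiable in $p$ by the implicit function theorem.
Its derivative at $p\equiv1/2$ is nonzero by the first-order condition in Appendix \ref{app:weak}.

Conversely, let a smooth $\beta$ satisfy \eqref{eq:order}, and write its derivative as $Tq=\sum_{x\in S}q_xt_x$.
For continuous, strictly increasing $g$ and small $\delta>0$, the vector $p_x=1/2+\delta g(x'b_0)$ is generated by a link in $\mathcal H$.
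Taking $b_0=\pm u$ for each chord $u$ and letting $\delta\to0$ shows that $\beta$ vanishes at $p\equiv1/2$.
Dividing \eqref{eq:order} by $\delta$ then gives
\begin{equation}\label{eq:T}
(u'b_0)\sum_{x\in S}g(x'b_0)\,u't_x\ge0\qquad\text{for every chord $u$ and every $b_0$.}
\end{equation}
By continuity in $b_0$, the sum is zero when $b_0\perp u$.
Choose $b_0\perp u$ so that $x'b_0$ separates the lines parallel to $u$ that meet $S$.
Differences of increasing functions take arbitrary values on a finite set, so \eqref{eq:t1} follows.
Summing it over lines gives $\sum_xt_x=0$.

Let $G=\sum_xt_xx'$.
By \eqref{eq:t1}, $u'Gb=0$ for $b\perp u$, so every chord is an eigenvector of $G'$.
The three sides of a triangle must share one eigenvalue, and hence $G=\lambda I$.
Suppose that $\lambda=0$, and choose $b_0$ so that the values $x'b_0$ are distinct.
For any $q\in\R^S$ and small $\epsilon$ of either sign, $x'b_0+\epsilon q_x$ is a strictly increasing function of $x'b_0$.
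Then \eqref{eq:T} gives $u'Tq=0$ for every chord $u$.
So $T=0$, contrary to smoothness.
Therefore $\lambda\ne0$, the vectors $t_x/\lambda$ satisfy \eqref{eq:t1}--\eqref{eq:t2}, and Lemma \ref{lm:finite} applies. \qed

\end{document}
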